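# LARGE SAMPLE GLOBAL CONVERGENCE OF THE REWEIGHTED PRONY ALGORITHM FOR SINUSOIDS AND EXPONENTIALS IN WHITE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable projection reduces the fitting of sinusoids and exponentials to minimizing a weighted sum of squares in the coefficients of a polynomial. Freezing the weights at each step gives the objective function reweighting algorithm, also known as IQML. Its monic form is analysed here for $n$ equispaced observations with white normal errors of any fixed positive variance. The signal has $m$ poles of the form $\zeta e^{\lambda/n}$, with $\zeta$ and $\lambda$ fixed and $|\zeta|=1$. The main result is that, almost surely for large $n$, the iteration of order $m$ converges from any fixed starting polynomial with no zeros on the unit circle. Its limit is asymptotically equivalent to the global least squares estimate. Statistical accuracy is reached in $m_*\log_2\log n+O(1)$ steps, and no sooner, where $m_*$ is the largest number of poles sharing one $\zeta$. If the order is overestimated, the true poles are found just as quickly, and the surplus zeros stay away from the circle up to step $n^{1/3}$. The proof shows that the noise makes the iteration accumulate point masses in an orthogonal polynomial problem.

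**Key words.** separable least squares, variable projection, Prony's method, IQML, frequency estimation, global convergence, large data sets, orthogonal polynomials

**AMS subject classifications.** 65K10, 62F12, 62M15, 42C05

## 1. Introduction.

Osborne [9] showed that the Gauss-Newton method for the variable projection functional [3] (the RGN algorithm) and Kaufman's modification [5] have convergence multipliers which tend to zero as the data set grows. This is a local result. His closing discussion raises two matters which local theory does not reach.

1. *Exponential fitting.* Some methods which eliminate the linear parameters do much better here than general arguments explain.
2. *Frequency estimation.* Direct maximization of the likelihood is unsuitable, and the modified algorithms of [4] are suggested as a direction to pursue.

One of the methods in [4] is the objective function reweighting algorithm (ORA). It is shown here that large data sets make ORA globally convergent and statistically efficient in both problems.

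The data are

$$y_t=\mu_t+\varepsilon_t,\qquad \mu_t=\sum_{j=1}^J\zeta_j^t\,g_j(t/n),\qquad 0\le t<n. \tag{1.1}$$

The $\zeta_j$ are fixed, distinct points of the unit circle. Each $g_j\ne0$ is a fixed exponential polynomial. Let $G_j$, of degree $m_j$, be the monic polynomial of least degree with $G_j(D)g_j=0$, where $D$ is differentiation. Put $m=\sum m_j$ and $m_*=\max m_j$. The errors are independent and identically distributed normal variables, real or circular complex, with mean zero and $\mathcal E|\varepsilon_t|^2=\sigma^2>0$.

Constant $g_j$ give frequency estimation. The case $J=1$, $\zeta_1=1$ is exponential fitting on $[0,1]$, with sampling as in [9]. The model also includes polynomial trends and groups of frequencies spaced by any fixed fraction of $2\pi/n$.

Let $\mathcal P_p$ denote the complex polynomials of degree at most $p$, where $p\ge m$. For $a=\sum a_lz^l\in\mathcal P_p$ define

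$$(X_a\mathbf y)_t=\sum_{l=0}^pa_ly_{t+l},\qquad 0\le t<n-p.$$

If $b\neq0$ then $X_b$ has full row rank, and the variable projection functional is

$$F(b)=\|P_b\mathbf y\|^2,\qquad P_b=X_b^+X_b .$$

Given $b_k$, ORA takes $b_{k+1}$ to be the monic polynomial of degree $p$ which minimizes $Q_{b_k}$, where

$$Q_b(a)=\|X_b^+X_a\mathbf y\|^2=(X_a\mathbf y)^H(X_bX_b^H)^{-1}X_a\mathbf y. \tag{1.2}$$

There is no line search or tuning parameter. If $b_0=z^p$ then the first step is the least squares form of Prony's method.

REMARK 1.1. With $Y=X_b^+X_{\delta b}$, the derivative of the projection is

$$\delta P=Y(I-P)+(I-P)Y^H. \tag{1.3}$$

Kaufman's correction minimizes $\|P\mathbf y+Y(I-P)\mathbf y\|$, and the ORA correction minimizes $\|P\mathbf y+Y\mathbf y\|$. Thus ORA is Kaufman's iteration with the data in place of the fitted values in the Jacobian. The noise introduced by this change is what controls its global behaviour.

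The true polynomial $\bar a=\prod\bar a_j$ is monic, and $\bar a_j$ has the zeros $\zeta_je^{\lambda/n}$ with $G_j(\lambda)=0$. Set

$$\Omega=\prod_j(z-\zeta_j)^{m_j},\qquad \xi_j=n(z/\zeta_j-1).$$

Each monic polynomial of degree $m$ has a unique representation

$$a_\theta=\bar a+\Omega\sum_{j=1}^J\sum_{i=1}^{m_j}\theta_{ji}\,\xi_j^{-i},\qquad\theta\in\mathbb C^m. \tag{1.4}$$

The least squares estimate has $\theta$ of order $n^{-1/2}$. For a sinusoid this is the familiar frequency error of order $n^{-3/2}$.

Theorem 4.3 concerns starting polynomials with no zeros on the unit circle, uniformly in compact sets, and holds almost surely for large $n$. It shows that ORA attains this accuracy, up to powers of $\log n$, after $m_*\log_2\log n+O(1)$ steps. If $p=m$ it then converges with multiplier at most $n^{-1/2}$, and its limit differs in $\theta$ from the global minimizer of $F$ by at most $n^{-1}$, again up to powers of $\log n$.

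The iteration (1.2) appears in [1], [2], [7], and is a form of the Steiglitz-McBride method [8]. A survey with numerical comparisons is [18]. The closest earlier convergence results are these.

- For input-output systems with white noise, Stoica and Söderström [17] proved local convergence, and global convergence at sufficiently high signal to noise ratio.
- Consistency in exponential fitting is studied in [4], and local stability of the related modified Prony algorithm in [10].
- For one frequency, Quinn and Fernandes [12] obtain an efficient estimate from an accurate start. Song and Li [15] relax the starting requirement by adjusting a bandwidth parameter.
- For several frequencies, Kay [6] introduced a filtering version of (1.2). Song and Li [16] record that its convergence had been proved only for one frequency and an infinite sample. They prove convergence for a modification with pole shrinkage and bias correction.

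No earlier global convergence theorem for the unmodified iteration, with several frequencies and an arbitrary noise level, is known to the writer. Orthogonal polynomials have been used before to locate frequencies, for example in [11]. The new points are the accumulation law (2.3) and its persistence in finite samples.

Section 2 treats an idealized iteration. Section 3 compares it with (1.2), and Section 4 follows the actual iterates. The final section contrasts ORA with the algorithms of [9]. One estimate is deferred to the Appendix.

Throughout, $\ell=\log n$, and $|a|$ is the sum of the moduli of the coefficients of $a$. Inner products are conjugate linear in the first argument. For rational functions they refer to normalized arc length on the unit circle. The symbols $\lesssim$ and $\asymp$ hide constants depending on the signal, $\sigma$, $p$ and the compact sets specified. The notation $X\prec Y$, or $X=O_\prec(Y)$, means $|X|\le\ell^CY$ for such a constant $C$ and all large $n$.

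## 2. The large data set limit.

For pure sinusoids and a fixed $\beta$ with zeros in the open unit disc, the law of large numbers suggests replacing $Q_\beta(\alpha)/(n\sigma^2)$ by

$$\|\alpha/\beta\|^2+\sum_j\rho_j\left|\frac{\alpha(\zeta_j)}{\beta(\zeta_j)}\right|^2, \tag{2.1}$$

with $\rho_j=|g_j|^2/\sigma^2$. This section studies (2.1) for general $\rho_j\ge0$.

A Hermitian form $T$ on $\mathcal P_d$ is *Toeplitz* if $T(c,c')$ is a linear functional of the trigonometric polynomial $\bar cc'$. Let $T$ be Toeplitz and positive definite, and let $W_j\ge0$ be weights of which at most $d$ are nonzero. Put

$$T_W(c,c')=T(c,c')+\sum_jW_j\overline{c(\zeta_j)}c'(\zeta_j),\qquad w_j=\frac1{1+W_j}.$$

Let $\pi(T,W)$ be the monic polynomial of degree $d$ which is $T_W$-orthogonal to $\mathcal P_{d-1}$. Write $\beta=\pi(T,W)$ and $\nu=T_W(\beta,\beta)$. Two classical facts are needed [14, §1.7]. The zeros of $\beta$ lie in the open unit disc, and the Bernstein-Szegő identity holds:

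$$T_W(c,c')=\nu\,\langle c/\beta,c'/\beta\rangle,\qquad c,c'\in\mathcal P_d. \tag{2.2}$$

LEMMA 2.1. *If $\beta=\pi(T,W)$ then (2.1) equals $T_{W^+}(\alpha,\alpha)/\nu$ for $\alpha\in\mathcal P_d$, where*

$$W_j^+=W_j+\frac{\nu\rho_j}{|\beta(\zeta_j)|^2}. \tag{2.3}$$

*Proof.* Substitute (2.2) in (2.1). □

Every monic $\beta$ with zeros in the open disc equals $\pi(T,0)$ for $T(c,c')=\langle c/\beta,c'/\beta\rangle$. The idealized iteration therefore keeps the form $T$ supplied by its starting point and only adds mass at the true frequencies. The next lemma shows that, when $\rho_j\asymp1$, each step roughly squares $1+W_j$.

LEMMA 2.2. *Let $T$ range over a compact set of positive definite Toeplitz forms. Then $\nu\asymp1$ and $|\beta(\zeta_j)|\asymp w_j$. There is a constant $r>0$ such that all zeros of $\beta$ lie in $|z|\le1-r$, apart from at most one exceptional zero $z_j$ for each $j$. This satisfies $|z_j-\zeta_j|\asymp1-|z_j|\asymp w_j$. For $\alpha\in\mathcal P_d$,*

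$$|\alpha|\lesssim\|\alpha/\beta\|\le\max_{|z|=1}|\alpha/\beta|\lesssim|\alpha|+\sum_j|\alpha(\zeta_j)|/w_j. \tag{2.4}$$

*Proof.* The polynomial $\beta$ minimizes $T_W$ among monic polynomials of degree $d$. Comparison with one which vanishes on the support of $W$ gives $\nu\asymp1$. Orthogonality to the Lagrange polynomials of this support gives $W_j|\beta(\zeta_j)|\lesssim1$. Hence $|\beta(\zeta_j)|\lesssim w_j$.

For a zero $z_0$ let $c=\beta/(z-z_0)$. Since $zc=\beta+z_0c$ and $T_W$ is Toeplitz,

$$(1-|z_0|^2)\,T_W(c,c)=\nu. \tag{2.5}$$

List the zeros with multiplicity, and select one, $z_j$, nearest to each $\zeta_j$. Call it exceptional if $|z_j-\zeta_j|<\Delta/2$. Here $\Delta$ is the least distance between the $\zeta_j$, with $\Delta=1$ if $J=1$.

If $z_0$ is not the selected zero $z_j$ then $|c(\zeta_j)|^2\lesssim|\beta(\zeta_j)|$. The same bound holds if $|z_0-\zeta_j|\ge\Delta/2$. In both cases $W_j|c(\zeta_j)|^2\lesssim1$. Thus (2.5) gives $1-|z_0|\gtrsim1$ for nonexceptional zeros, and $1-|z_j|\gtrsim w_j$ for exceptional ones.

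If $z_j$ is exceptional, all other zeros are bounded away from $\zeta_j$. So $|z_j-\zeta_j|\asymp|\beta(\zeta_j)|$, and both are of order $w_j$. Otherwise $|\beta(\zeta_j)|\asymp w_j\asymp1$. It follows that $|\beta(z)|\gtrsim\min_j(|z-\zeta_j|+w_j)$ on the circle. This gives the last inequality in (2.4). The first follows from (2.2). □

The representation $\beta=\pi(T,W)$ is backward stable, however large the weights are.

LEMMA 2.3. *Let $T$ be as in Lemma 2.2. There is $\epsilon_0>0$, independent of $W$, with the following property. If $\beta$ is monic of degree $d$, $\epsilon\le\epsilon_0$, and*

$$|T_W(c,\beta)|\le\epsilon|c|,\qquad c\in\mathcal P_{d-1},$$

*then $\beta=\pi(T',W')$ with $T'=T+O(\epsilon)$ and $W_j'=W_j(1+O(\epsilon))$.*

*Proof.* Take $c=\beta-\beta^\circ$, where $\beta^\circ$ is a fixed monic polynomial vanishing on the support of $W$. This shows that $\beta$ is bounded. Lagrange polynomials then show that $\lambda_j=W_j\beta(\zeta_j)$ is bounded. It suffices to prove

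$$|c|\lesssim\max_{|z|=1}|\operatorname{Re}\bar c\beta|+\sum_j|\operatorname{Re}\overline{c(\zeta_j)}\lambda_j|,\qquad c\in\mathcal P_{d-1}. \tag{2.6}$$

Indeed, the Hahn-Banach theorem then gives

$$-\operatorname{Re}T_W(c,\beta)=\tau(\operatorname{Re}\bar c\beta)+\sum_jt_j\operatorname{Re}\overline{c(\zeta_j)}\lambda_j,$$

where the real functional $\tau$ and the real numbers $t_j$ are $O(\epsilon)$. Replacing $c$ by $ic$ gives the imaginary parts. So one can take $T'(c,c')=T(c,c')+\tau(\bar cc')$ and $W'_j=(1+t_j)W_j$.

If (2.6) fails, there is a sequence with $\epsilon\to0$, $|c|=1$ and right side tending to zero. Pass to limits along a subsequence. Let $E$ index the weights tending to infinity, and absorb the other weights into $T$. In the limit, $\beta(\zeta_j)=0$ for $j\in E$, and

$$T(c',\beta)+\sum_{j\in E}\lambda_j\overline{c'(\zeta_j)}=0,\qquad c'\in\mathcal P_{d-1}. \tag{2.7}$$

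Hence $\beta/\prod_E(z-\zeta_j)$ is an orthogonal polynomial for a positive definite Toeplitz form, and its zeros lie in the open disc.

The function $c/\beta$ is imaginary on the circle and analytic outside it. By reflection, its only possible poles are simple ones at $\zeta_j$, $j\in E$, with residues $r_j\zeta_j$ where $r_j$ is real. Put $k=\beta/(z-\zeta_j)$. The identity $T(zk,zk)=T(k,k)$ and (2.7) give

$$T(\beta,\beta)=-2\operatorname{Re}\bar\zeta_jT(k,\beta)=2\operatorname{Re}\overline{\zeta_j\beta'(\zeta_j)}\lambda_j.$$

Therefore $0=\operatorname{Re}\overline{c(\zeta_j)}\lambda_j=r_jT(\beta,\beta)/2$. So $c/\beta$ has no poles. It vanishes at infinity, and hence $c=0$, a contradiction. □

## 3. Estimates for finite data sets.

The approximation (2.1) fails when zeros come within about $1/n$ of the circle, as they must if the iteration is to succeed. Such zeros are treated separately. The probability estimates hold for all polynomials at once, so the dependence of the iterates on the data causes no difficulty.

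LEMMA 3.1. *With probability 1, for all large $n$ and all $a,b\in\mathcal P_p$ with $b\ne0$, the matrix $Y=X_b^+X_a$ satisfies*

$$\big|\|Y\boldsymbol\varepsilon\|^2-\sigma^2\|Y\|_F^2\big|\lesssim\ell\|Y\|\|Y\|_F,\qquad|\langle Y\boldsymbol\mu,Y\boldsymbol\varepsilon\rangle|\lesssim\ell\|Y\|(\|Y\boldsymbol\mu\|+\|Y\|).$$

*Also $\|(I-P_b)\boldsymbol\varepsilon\|^2\lesssim\ell$.*

*Proof.* Fix a matrix $\Gamma$ and a vector $\mathbf v$. For any $K$, the Hanson-Wright inequality [13] and the normal tail bound give

$$|\boldsymbol\varepsilon^H\Gamma\boldsymbol\varepsilon-\sigma^2\operatorname{tr}\Gamma|\le C_K\ell\|\Gamma\|_F,\qquad|\mathbf v^H\boldsymbol\varepsilon|\le C_K\ell\|\mathbf v\|, \tag{3.1}$$

except with probability $n^{-K}$.

Normalize so that $|a|=|b|=1$. Then $\|Y\|\gtrsim1$. A polynomial of degree less than $n$ with unit norm on the circle has squared modulus at most $n$ there. So arcs of total measure $1/(2n)$ carry at most half its squared norm. Outside such arcs, centred at the arguments of the zeros of $b$, we have $|b(z)|\gtrsim n^{-p}$. Hence $\|X_b^+\|\lesssim n^p$.

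All the matrices involved therefore have Lipschitz constants in $(a,b)$ bounded by powers of $n$. Apply (3.1) on a sufficiently fine net of polynomial size, together with $\|\boldsymbol\varepsilon\|\le n$, and use the Borel-Cantelli lemma. □

Let $V_j=\ker G_j(D)$, with any fixed norm $|\cdot|$. For $h\in V_j$ put $\mathbf v_j(h)=(\zeta_j^th(t/n))_{t<n-p}$. Then

$$X_a\boldsymbol\mu=\sum_j\mathbf v_j\big(a(\zeta_je^{D/n})g_j\big). \tag{3.2}$$

Define $[b]_j=\max_in^{-i}|b^{(i)}(\zeta_j)|$. For monic $b$ with zeros $z_i$, this is comparable to $\prod_i(|z_i-\zeta_j|+1/n)$. The next lemma says that all the weight matrices in (1.2) induce uniformly equivalent norms on $V_j$, up to a scalar factor.

LEMMA 3.2. *For every nonzero $b\in\mathcal P_p$ and all $h_l\in V_l$,*

$$\sqrt n\,|h_j|\lesssim[b]_j\Big\|X_b^+\sum_l\mathbf v_l(h_l)\Big\|+n^{-p}\sum_{l\ne j}|h_l|. \tag{3.3}$$

*If $b$ is monic of degree $p$ with zeros in the closed unit disc, then $X_b\mathbf u=\mathbf v_j(h)$ has a solution with $\max|u_t|\lesssim|h|/[b]_j$. This solution obeys a recurrence of bounded order whose characteristic zeros are within $O(1/n)$ of $\zeta_j$. In particular,*

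$$\|X_b^+\mathbf v_j(h)\|\asymp\sqrt n\,|h|/[b]_j. \tag{3.4}$$

*Proof.* Let $\chi\ge0$ be smooth, nonzero and compactly supported in $(0,1)$. Put $\phi_t=\zeta_j^t(\chi h_j)(t/n)$. Expanding $b$ about $\zeta_j$ expresses $X_b^H\boldsymbol\phi$ through finite differences of $\chi h_j$, and gives $\|X_b^H\boldsymbol\phi\|\lesssim\sqrt n[b]_j|h_j|$. We have $\langle\boldsymbol\phi,\mathbf v_j(h_j)\rangle\gtrsim n|h_j|^2$. Repeated summation by parts gives $|\langle\boldsymbol\phi,\mathbf v_l(h_l)\rangle|\lesssim n^{-p}|h_j||h_l|$ for $l\neq j$. Now (3.3) follows from $\langle\boldsymbol\phi,\mathbf v\rangle=\langle X_b^H\boldsymbol\phi,X_b^+\mathbf v\rangle$.

Choose a constant $R_0\ge1$ with $\|e^{D/n}-I\|\le R_0/(2n)$ on $V_j$. Factor $b=c\tilde c$, where $c$ contains the zeros within $R_0/n$ of $\zeta_j$. Each factor $\zeta_je^{D/n}-z_i$ of $\tilde c(\zeta_je^{D/n})$ has an inverse of norm at most $2/|\zeta_j-z_i|$. Let $\tilde h=\tilde c(\zeta_je^{D/n})^{-1}h$. Solve the recurrence with polynomial $c$ and right side $\zeta_j^t\tilde h(t/n)$, one factor at a time, with zero initial values. Each factor multiplies the maximum by at most $n$. This gives $\mathbf u$. □

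The matrix $X_bX_b^H$ is Toeplitz with symbol $|b(z)|^2$. Reflecting a zero of $b$ in the unit circle only rescales this matrix, so the next iterate is unchanged. In this section and in Lemma 4.1, zeros of the current polynomial outside the circle are reflected inwards. This does not increase their distance from any $\zeta_j$.

The iterates will be shown to have the following structure. The constant $R$ is fixed below, and $R\le L\prec1$. Say that $b$ has *type $(s,T,W)$ at level $L$* if $b=\beta\prod_jB_j$, where:

1. $B_j$ is monic of degree $s_j\le m_j$, and its zeros are within $L/n$ of $\zeta_j$. These zeros are called *captured*. The index $j$ is *settled* if they are within $R/n$, and *full* if $s_j=m_j$.
2. $\beta=\pi(T,W)$ has degree $d=p-\sum s_j$, and $T$ lies in a fixed compact set of positive definite Toeplitz forms.
3. $W_j\le n/\ell$, and $W_j=0$ if $j$ is full or is not settled.

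At most $d$ indices are not full, because $p\ge m$.

Let $\omega_s=\prod(z-\zeta_j)^{s_j}$. Each $a\in\mathcal P_p$ has a unique expansion

$$\frac a{\omega_s\beta}=\frac\alpha\beta+\sum_j\sum_{i=1}^{s_j}x_{ji}\xi_j^{-i},\qquad\alpha\in\mathcal P_d. \tag{3.5}$$

The coefficient of $z^p$ in $a$ equals that of $z^d$ in $\alpha$. Set

$$f_j=\frac{\alpha(\zeta_j)}{\beta(\zeta_j)},\qquad A_j(x)=f_jx^{s_j}+\sum_ix_{ji}x^{s_j-i},\qquad\gamma_j=\beta(\zeta_j)\Big(\frac{\zeta_j}n\Big)^{s_j}\prod_{l\ne j}(\zeta_j-\zeta_l)^{s_l}.$$

Give $V_j$ the inner product norm

$$\|h\|_j=\frac{|\gamma_j|}{\sigma\sqrt n}\|X_b^+\mathbf v_j(h)\|.$$

By (3.4), $\|h\|_j\asymp\vartheta_j|h|$ with $\vartheta_j=|\gamma_j|/[b]_j$. Lemma 2.2 gives $L^{-s_j}\lesssim\vartheta_j\lesssim1$, and $\vartheta_j\asymp1$ if $j$ is settled.

Let $\hat A_j$ minimize $\|A(D)g_j\|_j$ over monic $A$ of degree $s_j$. The map $A\mapsto A(D)g_j$ is injective on $\mathcal P_{m_j-1}$. Comparison with $x^{s_j}$ therefore gives $|\hat A_j|\le K$. The factor $\vartheta_j$ cancels in this comparison, so $K$ is independent of $R$, $L$ and $T$. **Fix $R=2K$.**

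Put $\rho_j=\|\hat A_j(D)g_j\|_j^2$ and $\kappa_j=A_j-f_j\hat A_j$. If $j$ is full then $\hat A_j=G_j$ and $\rho_j=0$. Otherwise $\rho_j\asymp\vartheta_j^2$. The polynomials $\alpha\in\mathcal P_d$ and $\kappa_j\in\mathcal P_{s_j-1}$ are independent coordinates for $a$. The comparison form is

$$N(a)^2=\|\alpha/\beta\|^2+\sum_j\|A_j(D)g_j\|_j^2=\frac1\nu T_{W^+}(\alpha,\alpha)+\sum_j\|\kappa_j(D)g_j\|_j^2. \tag{3.6}$$

The second equality uses Lemma 2.1 and the minimizing property of $\hat A_j$. For each $j$, either $w_j=1$ or $\rho_j\asymp1$. Hence

$$|\alpha|+\sum_j|f_j|\lesssim N(a),\qquad|A_j|\prec N(a),\qquad|A_j|\lesssim N(a)\ \text{ if $j$ is settled}. \tag{3.7}$$

Write $Q_b(a',a)$ and $N(a',a)$ for the Hermitian forms belonging to $Q_b$ and $N^2$. Primes mark the coordinates of $a'$. Put $\eta_j=1/(nw_j)$, so that $\eta_j\lesssim1/\ell$.

LEMMA 3.3. *On the event of Lemma 3.1 there is $\delta\prec n^{-1/2}$, depending on the level $L$, such that*

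$$\Big|\frac{Q_b(a',a)}{n\sigma^2}-N(a',a)\Big|\lesssim\Big\{\delta N(a')+\sum_j\eta_j(|\alpha'|+|A_j'|)\Big\}N(a) \tag{3.8}$$

*for all $b$ of type $(s,T,W)$ at level $L$ and all $a,a'\in\mathcal P_p$.*

*Proof.* Consider the signal first. Let $z=\zeta_je^{x/n}$ with $x$ bounded. Then $\xi_j=x+O(1/n)$, and $\xi_l^{-1}=O(1/n)$ for $l\ne j$. Also $\beta(z)/\beta(\zeta_j)=1+O(\eta_j)$ and $\alpha(z)/\beta(\zeta_j)=f_j+O(\eta_j|\alpha|)$. So (3.5) gives

$$a(\zeta_je^{x/n})/\gamma_j=A_j(x)+O\Big(\eta_j(|\alpha|+|A_j|)+n^{-1}\sum_l|A_l|\Big).$$

By Cauchy's formula the same estimate holds with $D$, acting on $V_j$, in place of $x$. The Appendix shows that

$$\langle X_b^+\gamma_j\mathbf v_j(h),X_b^+\gamma_l\mathbf v_l(h')\rangle\prec\sqrt n\,|h||h'|,\qquad j\ne l. \tag{3.9}$$

By (3.2) and (3.7), the pure signal part of $Q_b/(n\sigma^2)$ therefore agrees with the form $\sum\|A_j(D)g_j\|_j^2$ to the accuracy in (3.8).

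Now consider the noise. For $f=\sum_{k\ge0}\varphi_kz^{-k}$, let $M(f)$ be the $n\times n$ lower triangular Toeplitz matrix with first column $(\varphi_k)$. The map $M$ is multiplicative, and $X_a$ consists of the last $n-p$ rows of $M(a/z^p)$. Thus

$$Y=X_b^+X_a=P_bM(a/b). \tag{3.10}$$

If $|z_0|\le1$ then $\|M(1/(z-z_0))\|_F\le n$. It follows that $\|M(\xi_j^{-1})\|_F\le1$ and $\|M(\omega_s/\prod B_j)-I\|_F\prec1$. By (2.4) and (3.7), $\|M(\alpha/\beta)\|\le\max|\alpha/\beta|\lesssim N(a)$. Since $I-P_b$ has rank $p$, we obtain

$$\|Y-M(\alpha/\beta)\|_F\prec N(a),\qquad\|Y\|\prec N(a).$$

For $f=\alpha/\beta$,

$$0\le n\|f\|^2-\|M(f)\|_F^2\le\sum_kk|\varphi_k|^2\le d\max_{|z|=1}|f|^2.$$

The last step holds because $\pi\sum k|\varphi_k|^2$ is the area of the image of $|z|>1$, counted with multiplicity, and $f$ has degree at most $d$. Lemma 3.1 now gives

$$\|Y\boldsymbol\varepsilon\|^2+2\operatorname{Re}\langle Y\boldsymbol\mu,Y\boldsymbol\varepsilon\rangle=n\sigma^2\|\alpha/\beta\|^2+O_\prec(\sqrt n\,N(a)^2).$$

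Polarization completes the proof. □

## 4. Global convergence and its rate.

The next lemma describes one step. A weight grows according to (2.3) until it is about $\sqrt n$ or larger. A zero is then captured and that weight returns to zero.

LEMMA 4.1. *Let $b$ have type $(s,T,W)$ at level $L$, and assume the event of Lemma 3.1. There is $L_1$, depending on $L$, with $\ell\le L_1\prec1$, for which the following holds. Put*

$$E=\{j:w_j\le L_1/\sqrt n\},\qquad\omega_E=\prod_{j\in E}(z-\zeta_j).$$

*The next iterate is unique and has type $(s',T',W')$ at level $L_1^3$. Here $s_j'=s_j+1$ for $j\in E$. Each $j\notin E$ has $s_j'=s_j$ and is settled. Moreover*

$$T'=T(\omega_E\,\cdot\,,\omega_E\,\cdot\,)+O(1/\ell),\qquad W_j'=|\omega_E(\zeta_j)|^2W_j^+\,(1+O(1/\ell)). \tag{4.1}$$

*Proof.* By (3.7) and (3.8), $Q_b(a)/(n\sigma^2)=(1+o(1))N(a)^2$ uniformly in $a$. So the monic minimizer $a$ is unique. Comparison with a polynomial for which all $\kappa_j=0$ and $\alpha$ vanishes on the support of $W$ gives $N(a)\lesssim1$. The normal equations are $Q_b(a',a)=0$ for $a'\in\mathcal P_{p-1}$.

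Take $a'$ with the single nonzero coordinate $\kappa_j'=\kappa_j$. Then (3.8) gives $|\kappa_j|\lesssim\delta/\vartheta_j+\eta_j/\vartheta_j^2$. An unsettled index has $\eta_j=1/n$. After increasing $\delta$ by a power of $\ell$, we may therefore assume $\delta\ge n^{-1/2}$ and

$$|\kappa_j|\lesssim\delta+\eta_j. \tag{4.2}$$

Set $L_1=\ell\delta\sqrt n$. Then $\delta+\eta_j\lesssim w_j/\ell$ for $j\notin E$. Next take $\alpha'=c$ and all $\kappa'_j=0$. By (2.4), (3.6) and (3.8),

$$|T_{W^+}(c,\alpha)|\lesssim\frac{|c|}\ell+\sum_{j\in E}\frac{\delta+\eta_j}{w_j}|c(\zeta_j)|,\qquad c\in\mathcal P_{d-1}. \tag{4.3}$$

*The zeros of $\alpha$.* We have $W_j^+\lesssim w_j^{-2}$ for all $j$, and $W_j^+=0$ for full $j$. An index in $E$ has $W_j>0$, so it is settled and not full, and $W_j^+\asymp w_j^{-2}$. Insert in (4.3) the Lagrange polynomials of the points $\zeta_j$ which are not full. The result is

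$$W_j^+|\alpha(\zeta_j)|\lesssim1\quad(j\notin E),\qquad|\alpha(\zeta_j)|\lesssim w_j(w_j+\delta+\eta_j)\lesssim L_1^2/n\quad(j\in E). \tag{4.4}$$

For each $j\in E$, the monic polynomial $\alpha$ thus has a zero $z_j'=\zeta_j+O_\prec(n^{-1/d})$. Write $\alpha=\tilde\alpha\prod_E(z-z_j')$. Put $\tilde T=T(\omega_E\,\cdot\,,\omega_E\,\cdot\,)$ and $\tilde W_j=|\omega_E(\zeta_j)|^2W_j^+$. Taking $c=\omega_E\tilde c$ in (4.3), and using (4.4), gives

$$|\tilde T_{\tilde W}(\tilde c,\tilde\alpha)|\lesssim|\tilde c|/\ell,\qquad\deg\tilde c<d-|E|. \tag{4.5}$$

Lemmas 2.3 and 2.2 imply $|\tilde\alpha(\zeta_j)|\asymp1/(1+\tilde W_j)$. For $j\in E$ this shows $|\tilde\alpha(\zeta_j)|\asymp1$, and hence $|z_j'-\zeta_j|\lesssim L_1^2/n$. For $j\notin E$ it shows, with (4.2), that

$$|\alpha(\zeta_j)|\gtrsim w_j^2\ge\ell^2/n,\qquad|\kappa_j|\lesssim|f_j|/\ell. \tag{4.6}$$

*The captured zeros of $a$.* All the $A_l$ are bounded. On the circle $|\xi_j|=\tau$, where $1\le\tau\prec1$, equation (3.5) gives

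$$|a/\omega_s-\alpha|\le(|\beta(\zeta_j)|+C\tau/n)(|A_j|/\tau+C/n). \tag{4.7}$$

If $j\notin E$ and $\tau\le\ell$, it follows from (4.6) that

$$\Big|\frac{a}{\omega_s\,\alpha(\zeta_j)}-1\Big|\le\frac{K+o(1)}\tau+O(1/\ell). \tag{4.8}$$

Take $\tau=R=2K$. By Rouché's theorem, $a$ has exactly $s_j$ zeros within $R/n$ of $\zeta_j$.

If $j\in E$, take $\tau=L_1^3$. Then $\alpha$ has one zero inside the circle, and $|\alpha(z)|\gtrsim L_1^3/n$ on it. By (4.2) and (4.4), $w_j|A_j|\lesssim L_1^2/n$, so the right side of (4.7) is $O(1/n)$. Hence $a$ has exactly $s_j+1$ zeros inside.

*The remaining factor.* Let $B_j'$ collect the zeros just found, and let $\beta'=a/\prod B_j'$. Since $a=\omega_s\alpha+O(1/n)$ and $\prod B_j'=\omega_s\omega_E+O_\prec(1/n)$,

$$\beta'=\tilde\alpha+O_\prec(1/n). \tag{4.9}$$

For $j\notin E$, use (4.8) with $\tau=\ell$. On this circle $\prod B_l'/\omega_s=\omega_E(\zeta_j)(1+O(1/\ell))$, so $\beta'=\tilde\alpha(\zeta_j)(1+O(1/\ell))$ there. By the mean value property the same holds at $\zeta_j$. As $\tilde W_j|\tilde\alpha(\zeta_j)|\lesssim1$, inequality (4.5) remains true with $\beta'$ in place of $\tilde\alpha$. Lemma 2.3 gives (4.1).

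Finally, $W_j'=0$ if $j\in E$ or $j$ is full. In all other cases $W_j'\lesssim w_j^{-2}\le n/\ell^2$. So the conditions defining a type are preserved. □

It remains to describe the iteration near the solution. Zeros are not reflected in the next lemma.

LEMMA 4.2. *Let $p=m$ and fix $R_1>0$. With probability 1, for all large $n$, ORA maps $a_\theta$ to $a_{\Psi(\theta)}$ for $\|\theta\|\le R_1$, where $\Psi$ and its real derivative are $O_\prec(n^{-1/2})$. Thus $\Psi$ has a unique fixed point $\theta^\circ$ in this ball. Every global minimizer of $F$ on $\mathcal P_m\setminus\{0\}$ is a multiple of some $a_{\hat\theta}$, and*

$$\theta^\circ=-S_0^+\boldsymbol\varepsilon+O_\prec(1/n),\qquad\hat\theta=-S_0^+\boldsymbol\varepsilon+O_\prec(1/n). \tag{4.10}$$

*Here $S_0$ is a nonrandom matrix with $S_0^HS_0\asymp nI$.*

*Proof.* Write (1.4) as $a_\theta=\bar a+\sum_{i=1}^m\theta_iq_i$. Put $P=P_{a_\theta}$ and $Y_i=X_{a_\theta}^+X_{q_i}$. By Rouché's theorem, $a_\theta$ has $m_j$ zeros within $O(1/n)$ of each $\zeta_j$. So (3.10) gives $\|Y_i\|_F\lesssim1$. Since $M(q_i/a_\theta)$ is strictly triangular and $I-P$ has rank $m$, also $\operatorname{tr}Y_i=O(1)$.

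With $Y=\sum\delta\theta_iY_i$, differentiation of the pseudoinverse gives (1.3) and

$$\delta Y_i=-YY_i+(I-P)Y^HY_i.$$

Thus derivatives of $P$ and $Y_i$ of each fixed positive order have bounded Frobenius norm. The net argument of Lemma 3.1 makes (3.1) hold, uniformly in $\theta$ and up to a bounded additive error, for the finitely many products of these matrices used below.

Let $S_\theta$ and $Z_\theta$ have columns $Y_i\boldsymbol\mu$ and $Y_i\boldsymbol\varepsilon$. Then $S_\theta$ and its derivative are $O(\sqrt n)$. For $q=\sum\theta_i'q_i$, the function $q(\zeta_je^{D/n})g_j$ is a scalar of modulus $\asymp n^{-m_j}\asymp[a_\theta]_j$ times

$$\sum_{i=1}^{m_j}\theta'_{ji}D^{m_j-i}g_j+O(\|\theta'\|/n).$$

Hence (3.3) gives $S_\theta^HS_\theta\asymp nI$.

Since $X_{\bar a}\boldsymbol\mu=0$, the normal equations read $\Psi=-H^{-1}\mathbf h$, where

$$H=(S_\theta+Z_\theta)^H(S_\theta+Z_\theta),\qquad\mathbf h=(S_\theta+Z_\theta)^H(P\boldsymbol\varepsilon-Z_\theta\theta).$$

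From (3.1), $PY_i=Y_i$ and the trace bound,

$$H=S_\theta^HS_\theta+O_\prec(\sqrt n),\qquad\mathbf h=S_\theta^H\boldsymbol\varepsilon+O_\prec(1+\sqrt n\|\theta\|).$$

Using $|\operatorname{tr}\Gamma|\le\sqrt n\|\Gamma\|_F$, the derivative of $H$ is $O(n)$, and those of $\mathbf h$ and $S_\theta^H\boldsymbol\varepsilon$ are $O_\prec(\sqrt n)$. This proves the bounds on $\Psi$. If $\|\theta\|\prec n^{-1/2}$ then

$$S_\theta^HS_\theta=S_0^HS_0+O_\prec(\sqrt n),\qquad S_\theta^H\boldsymbol\varepsilon=S_0^H\boldsymbol\varepsilon+O_\prec(1). \tag{4.11}$$

The expansion of $\theta^\circ$ follows.

Now let $b$ minimize $F$, with $|b|=1$. Then $F(b)\le F(\bar a)\le\|\boldsymbol\varepsilon\|^2$, and Lemma 3.1 with $a=b$ gives $\|P_b\boldsymbol\mu\|\prec1$. The polynomial $B(x)=b(\zeta_j(1+x/n))/[b]_j$ has $|B|\asymp1$. Since $[b]_j\gtrsim n^{-p}$, (3.2) and (3.3) give $B(D)g_j\to0$. So every limit of $B$ is a nonzero multiple of $G_j$.

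By Hurwitz's theorem, $b$ has $m_j$ zeros whose coordinates $\xi_j$ tend to the zeros of $G_j$. This accounts for $m$ zeros, so $b$ is a multiple of $a_{\hat\theta}$ with $\hat\theta=o(1)$. As $P\boldsymbol\mu=S_\theta\theta$, in fact $\|\hat\theta\|\prec n^{-1/2}$. Differentiate

$$F(a_\theta)=\|S_\theta\theta\|^2+2\operatorname{Re}\langle S_\theta\theta,\boldsymbol\varepsilon\rangle+\boldsymbol\varepsilon^HP\boldsymbol\varepsilon$$

at $\hat\theta$. The terms containing the derivative of $S_\theta$ are $O_\prec(1)$. So is the derivative of the last term, because $\operatorname{tr}P$ is constant. Hence $S_{\hat\theta}^H(S_{\hat\theta}\hat\theta+\boldsymbol\varepsilon)=O_\prec(1)$, and (4.11) completes the proof. □

The main result follows by combining these lemmas.

THEOREM 4.3. *Assume the model (1.1), with any fixed $\sigma>0$. Let $p\ge m$, and let $\mathcal B$ be a compact set of monic polynomials of degree $p$ with no zeros on the unit circle. There are constants $c,C>0$ such that, with probability 1, the following hold for all large $n$ and all $b_0\in\mathcal B$.*

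1. *The iterates are uniquely defined for $k\le n^{1/3}$. For $m_*\log_2\log n+C\le k\le n^{1/3}$,*
$$b_k=a_{\theta_k}\beta_k,\qquad\|\theta_k\|\le(\log n)^Cn^{-1/2},$$
*and the $p-m$ zeros of $\beta_k$ lie in $|z|\le1-c$.*

2. *For $k\le m_*\log_2\log n-C$, there is a $j$ such that $b_k$ has fewer than $m_j$ zeros within $c\log n/n$ of $\zeta_j$.*

3. *If $p=m$, all iterates are uniquely defined and converge to a limit $a_{\theta^\circ}$ independent of $b_0$. For all $k\ge m_*\log_2\log n+C$,*
$$\|\theta_{k+1}-\theta^\circ\|\le(\log n)^Cn^{-1/2}\|\theta_k-\theta^\circ\|.$$
*Every global least squares estimate $\hat\theta$ satisfies $\|\theta^\circ-\hat\theta\|\le(\log n)^C/n$.*

*Proof.* Reflect the zeros of $b_0$ into the disc. The forms

$$T^s(c,c')=\langle\omega_sc/b_0,\ \omega_sc'/b_0\rangle,\qquad0\le s_j\le m_j,$$

make up a compact family of positive definite Toeplitz forms as $b_0$ varies. Use a compact neighbourhood of this family in the definition of type. The start has type $(0,T^0,0)$.

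Apply Lemma 4.1 repeatedly. At most $m$ steps have $E\ne\emptyset$, and every other step returns the level to $R$. Thus all levels and thresholds are bounded by one power of $\ell$. After $k$ steps, (4.1) gives $T=T^s+O(k/\ell)$. So the induction is valid for any $O(\log\ell)$ steps.

Let $j$ be an index which is not full, and put $U=1+W_j$. At the start, and just after each capture at $\zeta_j$, we have $U=1$. The next capture occurs when $U\ge\sqrt n/L_1$. Until then, (2.3), Lemma 2.2 and (4.1) give

$$U\lesssim U'\lesssim U^2.$$

If $E=\emptyset$ and $j$ is settled, they also give $U'\ge\psi(U)=U+c_1U^2$, with a constant $c_1>0$. This covers all but a bounded number of steps.

The iterates of $\psi$ satisfy $\log\psi^k(1)\asymp2^k$ for $k\ge1$. Also $\psi(U)\ge(1+c_1)U$, so the loss of a constant factor at any other step costs only $O(1)$ iterations. A capture therefore takes at most $\log_2\ell+O(1)$ steps. The bound $U'\lesssim U^2$ shows that it takes at least $\log_2\ell-O(1)$. Hence $j$ becomes full after $m_j\log_2\ell+O(1)$ steps.

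Before this time there are fewer than $m_j$ captured zeros at $\zeta_j$. The other zeros are at distance $\gtrsim w_j\gtrsim\ell/n$ from it. This proves part 2.

Once all indices are full, $W=W^+=0$ and $E=\emptyset$. One further step settles them all. From then on $\eta_j=1/n$, and (3.8) gives $|T(c,\alpha)|\lesssim\delta|c|$ for $c\in\mathcal P_{d-1}$. With (4.2) and (4.9) this yields

$$\alpha=\beta+O(\delta),\qquad\beta'=\beta+O(\delta),\qquad A_j=G_j+O(\delta).$$

By Lemma 2.3 we can take $T'=T+O(\delta)$. Since $n^{1/3}\delta\to0$, the induction continues to step $n^{1/3}$. Lemma 2.2 with $W=0$ keeps the zeros of $\beta'$ in $|z|\le1-c$.

Write $\prod B_j'=a_\theta$. On $|\xi_j|=1$, equation (3.5) shows that

$$a_\theta/\Omega=G_j(\xi_j)\xi_j^{-m_j}+O(\delta)=\bar a/\Omega+O(\delta).$$

The $\theta_{ji}$ are Laurent coefficients of $(a_\theta-\bar a)/\Omega$, so $\|\theta\|\lesssim\delta$. This proves part 1. Part 3 now follows from Lemma 4.2. □

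REMARK 4.4. Differentiating the relation $X_{a_\theta}\boldsymbol\mu(\theta)=0$ shows that $-S_0$ is the model Jacobian with the linear parameters projected out. For circular complex errors, the leading term of (4.10) is therefore normal with covariance $\sigma^2(S_0^HS_0)^{-1}$, which is the Cramér-Rao bound.

REMARK 4.5. An upper bound $p$ for the order suffices. In the range of part 1, exactly $m$ zeros have modulus greater than $1-1/\log n$. Discarding the others gives a start to which Lemma 4.2 applies.

## 5. Discussion.

A step of ORA needs a banded factorization and a small linear least squares solution, so it costs $O(n)$ operations for fixed $p$. An efficient estimate is thus obtained in $O(n\log\log n)$ operations, with no preliminary search of the periodogram. Three further points can be made.

1. For exponential fitting on $[0,1]$, any fixed starting exponents give a bounded $\theta$. By Lemma 4.2, a single step then attains accuracy $O_\prec(n^{-1/2})$. The reason is Lemma 3.2: on the signal space, wrong weights are equivalent to the right ones.
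2. The mechanism is visible in the idealized iteration for one sinusoid with $\rho=1$ and $b_0=z$. Here $\beta=z-\zeta W/(1+W)$, and (2.3) becomes $1+W^+=2(1+W)^2$. The distances of the zero from $\zeta$ are $1,\ 2^{-1},\ 2^{-3},\ 2^{-7},\ 2^{-15},\dots$.
3. The algorithms of [9] do not share the global property, although Remark 1.1 shows how close they are to ORA.

The last point can be made precise.

PROPOSITION 5.1. *Let the errors be circular complex, let $p=m$, and let $b_0$ have distinct zeros in the open unit disc. There is $c>0$ such that, for all large $n$, with probability at least $c$, the full step RGN and Kaufman iterations from $b_0$ converge to polynomials with all zeros in $|z|\le1-c$.*

*Proof.* Let $z_i$ be the zeros of $b_0$, and choose $\max|z_i|<r<1$. For the data $y_t^0=\sum_iz_i^t$ the residual vanishes at $b_0$, and the normal matrices are positive definite uniformly for large $n$. Both iteration maps then fix $b_0$ and have zero derivative there.

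Near $b_0$ these maps and their derivatives depend smoothly on finitely many inner products. They are formed from the vectors $(z^t)$ and their derivatives, paired with each other or with $\mathbf y$. So there is $\epsilon>0$, independent of $n$, such that both maps contract a fixed small ball about $b_0$ into itself whenever $\sum_tr^t|y_t-y_t^0|\le\epsilon$.

For a large fixed $t_0$, Markov's inequality bounds the terms with $t\ge t_0$ by $\epsilon/2$ in total, with probability at least $1/2$. The earlier terms are independent of these. Their sum is at most $\epsilon/2$ with probability bounded below, because $\mu_t$ is bounded. □

Theorem 4.3 has definite limits. It assumes exact arithmetic, and it does not say how large $n$ must be for a given signal and noise level. The proof uses the whiteness of the errors and the monic normalization in (2.1), and makes no claim for other normalizations or for the modified Prony algorithm of [10]. Starts with zeros on the circle are covered only when Lemma 4.2 applies. Frequency separations which tend to zero more slowly than $1/n$ remain to be treated.

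## Appendix.

This proves (3.9). For a monic polynomial $c$, let $\mathcal K(c)$ be the space of sequences obeying the recurrence with characteristic polynomial $c$. Norms and inner products use the indices $0\le t<n$. All polynomials below have bounded degrees and coefficients. Two facts are needed.

*(a) If the zeros of $c$ are within $L/n$ of a point $\zeta$ of the unit circle, where $1\le L\prec1$, then $\max_{t<n}|k_t|\lesssim\sqrt{L/n}\,\|\mathbf k\|$ for $\mathbf k\in\mathcal K(c)$.*

Put $n_1=\lfloor n/L\rfloor$. Form a state vector from the forward differences of $\zeta^{-t}k_t$ of orders $i<\deg c$, multiplied by $n_1^i$. It evolves by the matrix $I+C/n_1$, where $C$ is a bounded companion matrix. For $t\le n_1$ we have $(I+C/n_1)^t=e^{tC/n_1}+O(1/n_1)$. By compactness, the Gramians

$$\int_0^1e^{\tau C^H}\mathbf e_1\mathbf e_1^Te^{\tau C}\,d\tau$$

are uniformly positive definite. So on any $n_1$ consecutive indices, $\max|k_t|^2\lesssim n_1^{-1}\sum|k_t|^2$.

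*(b) Suppose $|1-\bar zz'|\gtrsim1$ for all zeros $z$ of $c$ and $z'$ of $c'$. Then $|\langle\mathbf k,\mathbf k'\rangle|\lesssim\max_{t<n}|k_t|\,\max_{t<n}|k_t'|$ for $\mathbf k\in\mathcal K(c)$ and $\mathbf k'\in\mathcal K(c')$.*

Let $C$ and $C'$ be the companion matrices. The operator $\Gamma\mapsto\Gamma-C^H\Gamma C'$ is bounded and has the eigenvalues $1-\bar zz'$. So $\Gamma-C^H\Gamma C'=\mathbf e_1\mathbf e_1^T$ has a bounded solution. With this solution the inner product telescopes to two boundary terms.

Now take $|h|=|h'|=1$ in (3.9), and put $\mathbf x=X_b^+\gamma_j\mathbf v_j(h)$. Then $\|\mathbf x\|\lesssim\sqrt n$, $\mathbf x\in\mathcal K(b\bar a_j)$, and $\mathbf x\perp\mathcal K(b)$. Let $\mathbf u$ be the solution of $X_b\mathbf u=\gamma_l\mathbf v_l(h')$ from Lemma 3.2. It is bounded and lies in $\mathcal K(c)$ for some $c$ with zeros within $O(1/n)$ of $\zeta_l$. The quantity to be estimated is $\langle\mathbf x,\mathbf u\rangle$.

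By Lemma 2.2, choose a constant $r_1\le\frac12\min(r,\Delta/2)$ so small that an exceptional zero with $|z_l-\zeta_l|\le r_1$ forces $W_l>0$. Set $\Lambda=(z-z_l)B_l$ if there is such a zero, and $\Lambda=B_l$ otherwise. Put $\Lambda'=b\bar a_j/\Lambda$. All zeros $z$ of $\Lambda c$ and $z'$ of $\Lambda'$ then satisfy $|z-z'|\gtrsim1$ and $|1-\bar zz'|\gtrsim1$.

Let $\mathbf k$ be the orthogonal projection of $\mathbf u$ on $\mathcal K(\Lambda)$. We claim that $\max|k_t|\prec1$. If $\Lambda=B_l$, this follows from (a).

Otherwise $l$ is settled. The vector $\mathbf e=(z_l^t)$ has $\sum|e_t|\asymp\|\mathbf e\|^2\asymp1/w_l$. By (a) with $L=R$, the cosine of its angle with $\mathcal K(B_l)$ is $O((nw_l)^{-1/2})=o(1)$. Hence $\mathbf k=\mathbf k_1+\lambda\mathbf e$, where $\mathbf k_1\in\mathcal K(B_l)$ has norm $O(\sqrt n)$ and so has bounded entries. The equation $\lambda\|\mathbf e\|^2=\langle\mathbf e,\mathbf u-\mathbf k_1\rangle$ gives $\lambda=O(1)$. This proves the claim.

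The Bezout identity for $\Lambda$ and $\Lambda'$ has bounded coefficients, because their zeros are separated. Applied to the shift operator, it splits $\mathbf x=\mathbf x_1+\mathbf x_2$, with $\mathbf x_1\in\mathcal K(\Lambda)$ and $\mathbf x_2\in\mathcal K(\Lambda')$. The entries of $\mathbf x_2$ are $O(\max|x_t|)=O(\sqrt n)$. Since $\mathbf x\perp\mathbf k$ and $\mathbf x_1\perp\mathbf u-\mathbf k$, fact (b) gives

$$\langle\mathbf x,\mathbf u\rangle=\langle\mathbf x_2,\mathbf u-\mathbf k\rangle\prec\sqrt n.\qquad\square$$
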